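# An Exponential Computational Gap in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion is usually analyzed under uniform sampling, but it is used and evaluated on highly nonuniform patterns of entries. If computation is free, then on any pattern $O(rn)$ random entries of a noisy $n\times n$ real matrix of rank $r$ suffice to predict the rest of the pattern. We ask how many entries an efficient algorithm needs. We construct patterns with $2^{\Omega(r)}n$ entries on which real matrices of rank $r$ express a system of three-variable parities with no short dependencies. This gives lower bounds that are exponential in the rank. They are unconditional for low-degree polynomials and sum-of-squares relaxations, and they extend to all polynomial-time algorithms under a sparse parity assumption of Applebaum et al. The dependence is tight, since $2^{O(r)}n$ entries suffice in polynomial time for the same class of matrices. A second construction gives a smaller but superpolylogarithmic gap for noiseless data, assuming only strong subexponential hardness of learning with errors.

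## 1 Introduction

Low-rank models are attractive for large datasets because they promise statistical and computational economy together. An $n\times n$ matrix of rank $r$ has about $2rn$ parameters. One hopes that a comparable number of observations will determine its missing entries and that a fast algorithm will find them. Theory has met this hope in two ways.

The first is to assume that entries are sampled uniformly. Nuclear norm minimization then recovers incoherent matrices [7], from an order-optimal number of entries [16, 33]. Even without incoherence, almost all rows and columns can be recovered efficiently from about $n^{1+o(1)}r$ entries [18].

The second is to allow arbitrary sampling, but to assume that every entry of the matrix is bounded on the scale of the desired accuracy. Max-norm regularization then predicts well from $O(rn)$ entries [32]. The bound must hold even for entries that can never be sampled.

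Neither assumption is needed statistically, and practice does not enforce either one. For example, Mackey, Talwalkar and Jordan [21] analyze their distributed completion method under uniform sampling, but test it on random train–test splits of a fixed pattern of ratings. In this paper we ask whether any efficient algorithm can exploit low rank alone in that protocol.

Earlier hardness results do not answer this question. Finding a low-rank completion is NP-hard [25], and Hardt et al. [15] give strong hardness results even for incoherent matrices and relaxed rank. These results constrain the rank of the *output*, which a predictor need not do. Indeed, instances with bounded entries are easy to predict by [32]. Hardness of prediction is familiar for third-order *tensors*, where it comes from three-variable parities [6]. To our knowledge, no gap between statistical and polynomial-time sample complexity was known for predicting the entries of a real low-rank matrix.

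We show that the gap is exponential in the rank, unconditionally for standard restricted models and conditionally for all efficient algorithms. The main idea is that a pattern can give a matrix a third index. We color the entries of a pattern with $N$ colors so that every function of the color is, up to known signs, the restriction of a real matrix of rank $O(\log N)$. The identity behind this is a characteristic-zero variant of the private information retrieval scheme of Dvir and Gopi [8]. It uses the set system of Frankl and Wilson [10] over two fields, as in Alon [2] and in matching vector codes [9, 13].

Sec. 2 defines the problem and records upper bounds. Sec. 3 states our hardness assumptions and outlines the analysis. Sec. 4 presents the exponential gap, and Sec. 5 treats noiseless data under standard cryptographic assumptions. We conclude in Sec. 6. Proofs are in the appendices.

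**Notation.** We write $\|X\|_\infty$ for the largest absolute entry of $X$. The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV^\top$, of the largest row norm of $U$ times the largest row norm of $V$. A matrix is *dyadic* if its entries have finite binary expansions. We view a set of entries as a bipartite graph on rows and columns. An algorithm is *efficient* if it runs in randomized time polynomial in $n$. The letter $C$ denotes an absolute constant.

## 2 The General Sampling Framework

### 2.1 Matrix Completion (MC) on a Pattern

An instance consists of a pattern $G\subseteq[n]^2$, a matrix $L_0\in\mathbb R^{n\times n}$ of rank at most $r$, and labels $M\in\{\pm1\}^G$. The noise level $\nu$ is the fraction of $G$ on which $M\ne L_0$.

An algorithm receives $G$, $r$, and $s$ entries of $M$ drawn independently and uniformly from $G$. It returns predictions $\hat M$ of any form. Its *error* is the fraction of $G$ on which $\hat M\neq M$. We consider two cases:

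- **Noisy MC:** $L_0$ takes values $\pm1$ on $G$, and $M$ is obtained by flipping each value independently with probability $\eta<1/2$. Thus $M=(1-2\eta)L_0+Z$ on $G$, where $Z$ has independent, bounded, mean-zero entries.
- **Noiseless MC:** $M=L_0$ on $G$.

Nothing is assumed about the size of the entries of $L_0$ outside $G$.

### 2.2 Base Algorithm Guarantees

The following upper bounds are our benchmark. The first two are standard. The third combines the second with reduction modulo 3. The proof is in App. A.

**Proposition 1 (Upper Bounds).** *For every instance:*

1. *Rank-constrained empirical risk minimization has expected error at most $\nu+C\sqrt{rn/s}$. This holds over any field.*
2. *If $\|L_0\|_\infty\le1$, an efficient algorithm has expected error at most $\nu+C\sqrt{rn/s}$.*
3. *If $L_0$ is dyadic, an efficient algorithm has expected error at most $\nu+C\sqrt{3^rn/s}$.*

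## 3 Roadmap of Theoretical Analysis

### 3.1 Hardness Assumptions

Our constructions and our bounds for restricted models need no assumptions. To rule out all efficient algorithms, we use the following.

**Assumption A (Sparse Parities with Constant Noise).** Fix $\eta\in(0,1/2)$. Let $A_k$ be matrices over $\mathbb F_2$ with $k$ columns, at most $k^2$ rows, and three ones per row. Suppose every set of at most $(\log k)^{3/2}$ rows is linearly independent. If $x$ is uniform and $e$ has independent Bernoulli$(\eta)$ entries, then polynomial-size circuits distinguish $A_kx+e$ from uniform with advantage $o(1)$.

This is a special case of an assumption of Applebaum, Damgård, Ishai, Nielsen and Zichron [4]. Assumptions that cover all expanding matrices are stronger than their random counterparts and call for care [24]. We need this one only for the random patterns built in App. C.

The next two assumptions are standard and are used only in Sec. 5.

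**Assumption B($\gamma$) (Learning with Errors [26]).** There are a modulus $Q\le\mathrm{poly}(\lambda)$ divisible by 8 and a distribution of integer errors $|e|\le Q/8$ with the following property. For a uniform secret $\sigma\in\mathbb Z_Q^\lambda$ and uniform vectors $a$, circuits of size $2^{\lambda^\gamma}$ distinguish samples $(a,\langle\sigma,a\rangle+e)$ from uniform samples with advantage at most $2^{-\lambda^\gamma}$.

For the usual truncated Gaussian errors, the known attacks take time $2^{\Omega(\lambda)}$. Assumption B is therefore expected to hold for every $\gamma<1$.

**Assumption C($\delta$) (Learning Parity with Noise).** Polynomially many samples $(a,\langle\sigma,a\rangle+e)$, with $\sigma,a\in\mathbb F_2^\lambda$ uniform and $e\sim\mathrm{Bernoulli}(\lambda^{-\delta})$, are pseudorandom against polynomial-size circuits.

### 3.2 Prototypical Bound

The following combines Prop. 1 with the simplest case of Cor. 7.

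**Prototype (Exponential Gap).** *Fix $\eta\in(0,1/2)$ and a target error strictly between $\eta$ and $1/2$. For noisy MC of dyadic matrices, $O(rn)$ entries suffice in unbounded time, and $2^{O(r)}n$ entries suffice in polynomial time. Under Assumption A, there is $c_0>0$ such that no efficient algorithm succeeds with $2^{c_0r}n$ entries.*

The proof has three steps.

1. *Encode a third index.* We color a Cayley graph so that arbitrary functions of the color have low rank (Lem. 2).
2. *Remove short dependencies.* We pass to a random cover of this graph and thin it. Every small set of the remaining entries uses many rows, columns or colors an odd number of times (Lem. 3).
3. *Add hidden signs.* Multiplying rows and columns by random signs preserves rank. Each entry becomes a product of a row sign, a column sign and a color sign (Thm. 4).

## 4 Parity-based Theoretical Analysis

### 4.1 Analysis of Colored Patterns

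Our first lemma is the source of the gap. Its proof is in App. B.

**Lemma 2 (Low-Rank Encoding).** *Let $\ell\ge1$, let $q\ge2$ be a power of two, and let $m\ge(\ell+1)q$. Call the subsets of $[m]$ of size $(\ell+1)q-1$ colors, and put $h_0=m+\binom m{q-1}$.*

*There are distinct vectors $w_c\in\mathbb F_2^{h_0}$ and functions $\chi_c:\mathbb F_2^{h_0}\to\{\pm1\}$ with the following property. For every real vector $f$ indexed by the colors, some matrix $L^f$ with rows and columns indexed by $\mathbb F_2^{h_0}$ satisfies*
$$L^f(z,z+w_c)=\chi_c(z)\,f_c\qquad\text{for all }z\text{ and }c.$$
*It has a factorization of inner dimension at most $2(m+1)^\ell$ whose entries are affine in $f$. If $f$ is integral, so is $2\,\ell!\,q^\ell L^f$.*

The full Cayley graph has many short cycles, which would make prediction easy. The next lemma removes them. For a set $F$ of colored entries, let $\partial F$ be the set of rows, columns and colors that occur an odd number of times in $F$. The proof is in App. C.

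**Lemma 3 (Expanding Subpattern).** *Fix $\theta\in(0,0.55]$. Let $N$ be large, let $h=\lceil N^\theta\rceil$ and $n=4^h$, and let $w_1,\dots,w_N\in\mathbb F_2^h$ be distinct. Index rows and columns by $\mathbb F_2^{2h}$.*

*There are $b_1,\dots,b_N\in\mathbb F_2^h$ and a set $G$ of entries of the form $(z,z+(w_c,b_c))$, each colored by its $c$, such that:*

1. *$|G|\ge\frac12nN^{1/400}$.*
2. *Every nonempty $F\subseteq G$ with $|F|\le N^{0.9}$ has $|\partial F|>|F|/N^{0.55}$.*

### 4.2 Parity Master Theorem

The two lemmas combine into our main unconditional result, proved in App. D.

**Theorem 4 (Parity Master Theorem).** *Fix $\ell\ge1$. There is a sequence of triples $(n,r,N)$ with $N\to\infty$, together with patterns $G\subseteq[n]^2$, colorings $c:G\to[N]$ and signs $\chi\in\{\pm1\}^G$, such that:*

1. *$r=\Theta((\log N)^\ell)$, $\ \log n=\Theta(N^{1.1/(\ell+1)})$, and $|G|\ge\frac12nN^{1/400}$.*
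2. *There are $n\times r$ matrices $U,V$, whose entries are polynomials of degree at most two in $(\alpha,\beta,f)\in\mathbb R^{n+n+N}$, such that*
$$(UV^\top)_{ij}=\chi_{ij}\,\alpha_i\,\beta_j\,f_{c(i,j)}\qquad\text{for all }(i,j)\in G.$$
*If $\ell=1$ and the variables are signs, then $UV^\top$ is dyadic.*
3. *Every nonempty $F\subseteq G$ with $|F|\le N^{0.9}$ has $|\partial F|>|F|/N^{0.55}$.*

The *parity instance of order $\ell$* is the noisy MC instance with $L_0=UV^\top$, where $\alpha,\beta,f$ consist of independent uniform signs.

### 4.3 Consequences for Low-Degree Methods and Convex Relaxations

Polynomials of degree $O(\log n)$ are the usual model for spectral and message-passing estimators [30]. They fail on parity instances even when shown all entries but one. The corollaries in this section are proved in App. E.

**Corollary 5 (Low-Degree Lower Bound).** *Consider the parity instance of order $\ell$, with $n$ large, and fix $e\in G$. Every polynomial $p$ of degree at most $(\log n)^{0.8(\ell+1)}$ in the labels on $G\setminus\{e\}$ satisfies*
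$$\mathbb E\big(p(M)-(L_0)_e\big)^2\ge1.$$
*Thus no such polynomial improves on predicting zero.*

A *pseudo-expectation of degree $D$* for equations $g_e=0$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$. It must satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ and $\tilde{\mathbb E}[pg_e]=0$ whenever the degrees permit. Such functionals are the feasible points of the degree-$D$ sum-of-squares relaxation.

**Corollary 6 (Sum-of-Squares Lower Bound).** *Let $G$ and $r$ be as in Thm. 4, with $n$ large. For every $y\in\{\pm1\}^G$, the equations*
$$\langle u_i,v_j\rangle=y_{ij}\quad\text{for }(i,j)\in G,\qquad u_i,v_j\in\mathbb R^r,$$
*have a pseudo-expectation of degree $(\log n)^{0.3(\ell+1)}$. Yet they have a solution for only $2^{o(|G|)}$ vectors $y$.*

Hence, whatever has been observed, this relaxation regards every labeling of the unobserved entries as consistent with rank $r$.

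### 4.4 Consequences for Noisy MC

**Corollary 7 (Hardness of Noisy MC).** *Suppose Assumption A holds, and fix $\eta\in(0,1/2)$ and $\ell\ge1$. There is $c_\ell>0$ such that, on the parity instances of order $\ell$, every efficient algorithm given*
$$s\le n\cdot\max\Big\{\exp\big(c_\ell\,r^{1/\ell}\big),\ (\log n)^{\ell/500}\Big\}$$
*entries has expected error at least $1/2-o(1)$.*

The case $\ell=1$ matches part 3 of Prop. 1 up to the constant in the exponent. Taking $\ell$ large shows that no efficient algorithm has sample complexity $n\cdot\mathrm{poly}(r,\log n)$.

**Remark.** The hard instances have small rank, $r=\Theta((\log\log n)^\ell)$. The hardness is only quasi-polynomial in $n$, since one can enumerate $f$. Noise also matters: when $\eta=0$, Gaussian elimination over $\mathbb F_2$ solves these particular instances.

## 5 Theoretical Analysis under Standard Cryptographic Assumptions

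We now remove both the noise and Assumption A, at the price of a smaller gap. The patterns in this section have density $n^{-o(1)}$.

### 5.1 Analysis of Sparse Corrections

The plan is to write a pseudorandom matrix as low-rank plus sparse, and then absorb the sparse part into the rank. Jain, Lin and Sahai [17] compress sparse errors into low-rank blocks for a different purpose. We merge many such blocks using a Ruzsa–Szemerédi graph [28, 3]. Both lemmas below are proved in App. F.

**Lemma 8 (Absorption).** *Let $n_0=2^{k^2}$ and $n=n_0b$ for positive integers $k,b$. There is a pattern $G_0\subseteq[n]^2$ with $|G_0|\ge n^2/8^k$ for which the following holds over any field.*

*Let $E$ be a random $n\times n$ matrix with independent rows, in which each entry is nonzero with probability at most $1/(2b^2)$. Then, with probability at least $1-1/n$, $E$ agrees on $G_0$ with a matrix of rank at most $2^kn_0\lceil3\log_2n\rceil$.*

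The low-rank part comes from the interpolation argument of Alman and Williams [1].

**Lemma 9 (Interpolation of Modular Inner Products).** *Let $\phi:\mathbb Z_Q\to\mathbb R$ and $\epsilon\in(0,1)$. Put $\kappa=\lceil\log_2Q\rceil$ and $W=\lceil\sqrt{\lambda\ln(2\kappa/\epsilon)}\rceil$.*

*There is a space $\mathcal S$ of real functions on $\mathbb Z_Q^\lambda$, of dimension at most $(\lambda Q)^{2W\kappa}$, with the following property. For every $a$, some $p_a\in\mathcal S$ satisfies $p_a(\sigma)=\phi(\langle\sigma,a\rangle)$ for all but an $\epsilon$ fraction of the vectors $\sigma$.*

### 5.2 Consequences for Noiseless MC

Both theorems below are proved in App. G.

**Theorem 10 (Hardness of Noiseless Real MC).** *Suppose Assumption B($\gamma$) holds for some $\gamma\in(2/3,1)$, and let $0<\tau<2-1/\gamma$. There is a sequence of random noiseless instances on which every efficient algorithm given*
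$$s\le rn\exp\big((\log n)^\tau\big)$$
*entries has expected error at least $1/2-o(1)$.*

In particular, $rn\cdot\mathrm{polylog}(n)$ entries do not suffice. Over $\mathbb F_2$, where the known efficient algorithms need a number of entries exponential in $r$ [29], the same argument gives a polynomial gap.

**Theorem 11 (Hardness of Noiseless Binary MC).** *Suppose Assumption C($\delta$) holds for some $\delta\in(0,1)$, and let $0<\tau<\delta/2$. There is a sequence of random noiseless instances, with labels and rank taken over $\mathbb F_2$, on which every efficient algorithm given $s\le r^{1+\tau}n$ entries has expected error at least $1/2-o(1)$.*

## 6 Conclusions

On a general pattern, low rank alone makes matrix completion statistically easy. We have given evidence that it does not make the problem computationally easy. For noisy data, the number of entries per row must be exponential in the rank for low-degree methods and sum-of-squares relaxations. Under Assumption A, the same is true of every efficient algorithm.

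Several questions remain. Can the exponential gap be proved for noiseless data, or from learning with errors? Our bound under that assumption is only superpolylogarithmic. Can the gap be polynomial in $n$ over the reals? Finally, which properties of real rating patterns exclude constructions like ours?

## A Proof of Proposition 1: Upper Bounds

*Part 1.* Over any field, $t$ polynomials of degree at most two in $v$ variables have at most $\binom{2t+v}{v}$ zero patterns [27]. Apply this to the polynomials $(UV^\top)_e-M_e$, with $v=2rn$. For $t=10v$ the bound is at most $(21\mathrm e)^v<2^t$.

Hence the disagreement sets $\{e\in G:X_e\ne M_e\}$ of matrices $X$ of rank at most $r$ form a class of VC dimension at most $20rn$. The standard VC bound on expected uniform deviations gives the claim.

*Parts 2 and 3.* On any $s$ positions, the class $\{X:\|X\|_{\max}\le B\}$ has Rademacher complexity $O(B\sqrt{n/s})$ [32]. Minimize the empirical loss $|X_e-M_e|/2$ over this class, which is a semidefinite program. Clip the solution to $[-1,1]$, and predict $+1$ with probability $(1+X_e)/2$.

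Suppose some $X^*$ with $\|X^*\|_{\max}\le B$ and $\|X^*\|_\infty\le1$ agrees with $M$ on a $1-\nu$ fraction of $G$. Its loss is at most $\nu$. By symmetrization and contraction, the expected error of the algorithm is at most $\nu+CB\sqrt{n/s}$.

For part 2, take $X^*=L_0$ and use $\|L_0\|_{\max}\le\sqrt r\,\|L_0\|_\infty$ [20].

For part 3, apply the ring homomorphism $\mathbb Z[1/2]\to\mathbb F_3$ to $L_0$. Vanishing minors remain zero, so the image has rank at most $r$ and therefore at most $3^r$ distinct rows. Let $X^*$ be its lift to $\{-1,0,1\}$. Then $X^*$ agrees with $M$ wherever $L_0$ does. Factoring $X^*$ through the indicators of its row types gives $\|X^*\|_{\max}\le3^{r/2}$. ∎

## B Proof of Lemma 2: Low-Rank Encoding

Index the coordinates of $\mathbb F_2^{h_0}$ by the elements $t\in[m]$ and, separately, by the subsets $T\subseteq[m]$ of size $q-1$. Define
$$w_c(t)=\mathbf 1\{t\in c\},\qquad w_c(T)=\mathbf 1\{T\subseteq c\},\qquad\chi_c(z)=(-1)^{\sum_{T\subseteq c}z_T}.$$
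The vectors $w_c$ are distinct, and
$$\chi_{c'}(z+w_c)=(-1)^{\binom{|c\cap c'|}{q-1}}\chi_{c'}(z).\tag{1}$$
By Lucas' theorem, $\binom x{q-1}$ is odd exactly when $x\equiv-1\pmod q$.

Let
$$P(x)=\prod_{j=1}^{\ell}(x+1-jq),\qquad K=P\big((\ell+1)q-1\big)=\ell!\,q^\ell.$$
If $c'\ne c$ and $|c\cap c'|\equiv-1\pmod q$, then $|c\cap c'|$ lies in $\{q-1,\dots,\ell q-1\}$ and is a root of $P$. Together with (1), this gives
$$\big(\chi_{c'}(z)-\chi_{c'}(z+w_c)\big)\,P(|c\cap c'|)=2K\,\chi_c(z)\,\mathbf 1\{c'=c\}.\tag{2}$$

For each $z$, define a real polynomial of degree at most $\ell$ in $x\in\mathbb R^m$ by
$$R_z(x)=\sum_{c'}f_{c'}\,\chi_{c'}(z)\,P\Big(\sum_{t\in c'}x_t\Big).$$
Reading bits as real numbers, let $x(z,z')_t=z_t+z'_t-2z_tz'_t$ for $t\in[m]$. Set
$$L^f(z,z')=\frac{R_z(x(z,z'))-R_{z'}(x(z,z'))}{2K}.$$
If $z'=z+w_c$, then $x(z,z')$ is the indicator vector of $c$. So (2) yields $L^f(z,z')=\chi_c(z)f_c$.

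For fixed $z$, the term $R_z(x(z,z'))$ is a polynomial of degree at most $\ell$ in the $m$ bits $z'_t$. Its coefficients are linear in $f$. Expanding in monomials factors this term with inner dimension at most $(m+1)^\ell$. The second term is symmetric. Integrality follows because $P$ has integer coefficients. ∎

## C Proof of Lemma 3: Expanding Subpattern

Put $d=N^{1/400}$ and $g=200h/\log_2N$. For large $N$,
$$3\le g\le N^{0.55},\qquad n=N^{g/100},\qquad d^g=2^{h/2}.$$

Draw the $b_c$ independently and uniformly. Each row and each column then has exactly one candidate entry of each color. Keep each of the $nN$ candidates independently with probability $d/N$, and call the result $G_1$. Obtain $G$ by deleting every entry of $G_1$ that lies on a cycle of length less than $g$.

**Few entries are deleted.** Condition on a given candidate being kept. A cycle of length $j<g$ through it is determined by its sequence of colors, the first of which is fixed.

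Suppose some color occurs an odd number of times. Then the walk closes with probability at most $2^{-h}$ over the choice of the $b_c$. The expected number of such cycles is at most
$$N^{j-1}(d/N)^{j-1}2^{-h}\le2^{-h/2}.$$

Otherwise the sequence has at most $j/2$ distinct colors. Mark the positions at which a new color appears. Each marked position after the first has at most $N$ choices, and each unmarked position has at most $j$. There are thus at most $2^jN^{j/2-1}j^{j/2}$ such sequences. The expected number of these cycles is at most $(2d\sqrt{g/N})^j$.

Summing over $4\le j<g$, the candidate is deleted with probability $o(1)$. The size $|G_1|$ is binomial with mean $nd$. By its concentration and Markov's inequality for the deletions, $|G|\ge nd/2$ with probability $1-o(1)$.

**Sets with few components use many colors.** Call a set of $j$ candidates *bad* if all of the following hold:

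- $1\le j\le N^{0.9}$;
- it has at most $2j/g$ connected components;
- it uses at most $2j/3$ colors.

We count bad sets for fixed $b_1,\dots,b_N$. Each component is the image of a rooted plane tree with the same number of edges. To see this, take a spanning tree rooted at a row and attach each remaining edge as a leaf. The set is determined by the resulting forest, the images of its roots, and the colors of its edges.

There are at most $8^j$ forests, since a forest is described by a parenthesis word of length $2j$ and its component sizes. There are at most $n^{2j/g}=N^{j/50}$ choices of roots. By the marking argument above, there are at most $2^jN^{2j/3}j^{j/3}$ color sequences.

Each set is kept with probability $(d/N)^j$. The expected number of bad subsets of $G_1$ is therefore at most
$$\sum_{1\le j\le N^{0.9}}\Big(16\,d\,N^{1/50}(j/N)^{1/3}\Big)^j\le\sum_{j\ge1}\big(16N^{-1/100}\big)^j=o(1).$$
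Fix an outcome with $|G|\ge nd/2$ and no bad subset.

**Expansion.** Suppose $F\subseteq G$ has $1\le j=|F|\le N^{0.9}$ and $|\partial F|\le j/g$.

Every acyclic component of $F$ contributes at least two vertices to $\partial F$. Every other component has at least $g$ edges. So $F$ has at most $2j/g$ components.

Every color of $F$ outside $\partial F$ occurs at least twice. So $F$ uses at most $(j+|\partial F|)/2\le2j/3$ colors.

Thus $F$ is bad, a contradiction. We conclude that $|\partial F|>|F|/g\ge|F|/N^{0.55}$. ∎

## D Proof of Theorem 4: Parity Master Theorem

Let $\theta=1.1/(\ell+1)$. Fix an integer $\Lambda$ with $(\Lambda/(\ell+1))^{1.1}>\mathrm e\Lambda$. Apply Lem. 2 with $m=\Lambda q$, letting $q$ run through large powers of two. The number of colors $N$ and the dimension $h_0$ satisfy
$$\Big(\frac{\Lambda}{\ell+1}\Big)^{(\ell+1)q-1}\le N\le2^{\Lambda q},\qquad h_0\le2(\mathrm e\Lambda)^q.$$
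Hence $\log N=\Theta(q)$, and $h_0\le N^\theta$ for large $q$.

Pad the vectors $w_c$ with zeros to length $h=\lceil N^\theta\rceil$ and apply Lem. 3. With $r=2(m+1)^\ell$, this gives parts 1 and 3.

Let $\bar z$ denote the first $h_0$ coordinates of $z\in\mathbb F_2^{2h}$. Consider the matrix with entries
$$\alpha_z\,\beta_{z'}\,L^f(\bar z,\bar z').$$
On an entry of $G$ with color $c$, it equals $\chi_c(\bar z)\alpha_z\beta_{z'}f_c$. Its factors are obtained from those of $L^f$ by repeating rows and multiplying them by $\alpha_z$ or $\beta_{z'}$. Their entries therefore have degree at most two. For $\ell=1$, the common denominator $2q$ is a power of two. This gives part 2. ∎

## E Proofs of Corollaries 5–7: Lower Bounds for Parity Instances

Write $x=(\alpha,\beta,f)$, and let $x^S$ be the product of the variables in a set $S$. For sign vectors $x$,
$$\prod_{e\in F}(L_0)_e=x^{\partial F}\prod_{e\in F}\chi_e.\tag{3}$$

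### E.1 Proof of the Low-Degree Bound

The degree allowed is $O(N^{0.88})$, which is below $N^{0.9}-1$ for large $N$. Since the labels are signs, we may take $p$ multilinear.

Let $F\subseteq G\setminus\{e\}$ index a monomial of $p$. By Thm. 4, $\partial(F\cup\{e\})$ is nonempty. So (3) gives
$$\mathbb E\Big[(L_0)_e\prod_{e'\in F}M_{e'}\Big]=\pm(1-2\eta)^{|F|}\,\mathbb E\,x^{\partial(F\cup\{e\})}=0.$$
Therefore $\mathbb E(p-(L_0)_e)^2=1+\mathbb Ep^2\ge1$. ∎

### E.2 Proof of the Sum-of-Squares Bound

We use the construction of Grigoriev [12] and Schoenebeck [31]. Let $w=N^{0.35}/2$. Call a set $S$ of at most $w$ variables *derivable* if $S=\partial F$ for some $F\subseteq G$ with $|F|\le N^{0.9}$.

Expansion forces $|F|\le N^{0.55}|S|\le N^{0.9}/2$. Applying expansion to the symmetric difference of two choices then shows that $F$ is unique.

Define $\tilde{\mathbb E}x^S=\prod_{e\in F}\chi_ey_e$ for derivable $S$, and $\tilde{\mathbb E}x^S=0$ for all other $S$ with $|S|\le w$. Extend linearly, reducing by $x_i^2=1$. If $S$ and $S'$ are derivable and $|S\triangle S'|\le w$, then $S\triangle S'$ is derivable and
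$$\tilde{\mathbb E}x^{S\triangle S'}=\tilde{\mathbb E}x^S\cdot\tilde{\mathbb E}x^{S'}.\tag{4}$$

Each set $\partial\{e\}$ is derivable. So, for $|S|\le w-3$, the sets $S$ and $S\triangle\partial\{e\}$ are either both derivable or both not. In either case,
$$\tilde{\mathbb E}\big[x^S(\chi_ex^{\partial\{e\}}-y_e)\big]=0.$$

Among sets of size at most $w/2$, declare $S\sim S'$ when $S\triangle S'$ is derivable. By (4), this is an equivalence relation. The moment matrix is block diagonal over its classes. If a class has representative $S_0$, its block is the outer product of the vector $(\tilde{\mathbb E}x^{S\triangle S_0})_S$ with itself. The moment matrix is therefore positive semidefinite.

Now substitute the quadratic polynomials $U(x),V(x)$ of Thm. 4. This gives a pseudo-expectation for the completion equations of degree $\lfloor w/2\rfloor$. That exceeds $(\log n)^{0.3(\ell+1)}=O(N^{0.33})$.

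Finally, a solvable $y$ is determined by the zero pattern of the polynomials $\langle u_i,v_j\rangle-1$. By [27], there are at most $\binom{2|G|+2rn}{2rn}$ such patterns. This is $2^{o(|G|)}$, because $rn=o(|G|)$. ∎

### E.3 Proof of the Polynomial-Time Bound

Let $A$ have one row for each $e\in G$, namely the indicator vector of $\partial\{e\}$. It has $k=2n+N$ columns, at most $k^2$ rows, and three ones per row.

By Thm. 4, every set of at most $N^{0.9}$ rows is independent. Also $(\log k)^{3/2}=O(N^{0.825})$. Written additively, the labels $\chi_eM_e$ are exactly the noisy parities of Assumption A. So $M$ is indistinguishable from a uniform labeling.

For small $c_\ell$, part 1 of Thm. 4 bounds the sample size by $nN^{1/420}=o(|G|)$.

Given an efficient algorithm, consider the following test on a labeling of $G$. Draw $s$ training positions and one test position, run the algorithm, and accept if its prediction at the test position is correct.

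On a uniform labeling, the test accepts with probability at most $1/2+s/|G|=1/2+o(1)$. It therefore accepts $M$ with probability at most $1/2+o(1)$. That probability is one minus the expected error. ∎

## F Proofs of Lemmas 8 and 9: Sparse Corrections

### F.1 Proof of Absorption

Partition $[n]^2$ into $b\times b$ blocks. Index the block rows and block columns by $x,y\in[2^k]^k$. The quantity $\|x-y\|^2$ takes at most $k4^k\le8^k$ values. Let $\rho$ be the most common value, and let $G_0$ be the union of the blocks attaining it. Then $|G_0|\ge n^2/8^k$.

Group these blocks by $x+y$. There are at most $2^kn_0$ groups. Suppose $(x,y)$ and $(x',y')$ are distinct blocks in one group. Then $x\ne x'$, $y\ne y'$, and
$$x-y'=\tfrac12\big((x-y)+(x'-y')\big).$$
This is the midpoint of two distinct vectors of squared norm $\rho$. Its squared norm is less than $\rho$, so the block $(x,y')$ is not in $G_0$.

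Put $t=\lceil3\log_2n\rceil$. A given block of $E$ has at least $t$ nonzero rows with probability at most $\binom bt(2b)^{-t}\le n^{-3}$. So, with probability at least $1-1/n$, every block has rank at most $t$.

Within one group, factor each block as $A_xB_y^\top$ with inner dimension $t$. Stack these factors into $n\times t$ matrices $A$ and $B$, with zeros elsewhere. Then $AB^\top$ equals $E$ on the blocks of the group and vanishes on the rest of $G_0$. Summing over the groups proves the lemma. ∎

### F.2 Proof of Interpolation

Let $\mathcal S$ be the span of the functions that depend on at most $2W\kappa$ coordinates of $\sigma$. Its dimension is at most $(\lambda Q)^{2W\kappa}$.

Fix $a$. For $0\le j<\kappa$, let $T_j(\sigma)$ count the indices $i$ for which bit $j$ of $(a_i\sigma_i\bmod Q)$ is one. Then
$$\langle\sigma,a\rangle\equiv\sum_j2^jT_j\pmod Q.$$

For uniform $\sigma$, each $T_j$ is a sum of $\lambda$ independent bits. By Hoeffding's inequality, all the $T_j$ lie within $W$ of their means with probability at least $1-\epsilon$.

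On this product of integer windows, interpolate $\phi(\sum_j2^jT_j)$ by a polynomial of degree at most $2W$ in each $T_j$. After expansion, each term depends on at most $2W\kappa$ coordinates of $\sigma$. The polynomial therefore lies in $\mathcal S$. ∎

## G Proofs of Theorems 10 and 11: Hardness of Noiseless MC

### G.1 Proof of the Real Bound

**Parameters.** Choose $\gamma'\in(2/3,\gamma)$ and $\zeta$ such that
$$\max(\tau,1/2)\,\gamma'<\zeta<2\gamma'-1.$$
Apply Lem. 8 with $k=\lfloor\lambda^{\gamma'/2}\rfloor$ and $b=2^{\lfloor\lambda^\zeta\rfloor}$. Since $\zeta<\gamma'$, we have $\log_2n\sim\log_2n_0\sim\lambda^{\gamma'}$.

**Instance.** Draw independent uniform $\sigma_i,a_j\in\mathbb Z_Q^\lambda$ and independent errors $e_{ij}$. Set $B_{ij}=\langle\sigma_i,a_j\rangle+e_{ij}\bmod Q$. For $(i,j)\in G_0$:

- if $B_{ij}\in[Q/8,3Q/8)$, put the entry in $G$ with label $+1$;
- if $B_{ij}\in[5Q/8,7Q/8)$, put it in $G$ with label $-1$;
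- otherwise discard it.

As in learning with rounding [5], the errors do not affect these labels. On $G$ we have $M_{ij}=\phi(\langle\sigma_i,a_j\rangle)$, where $\phi$ equals $+1$ on $[0,Q/2)$ and $-1$ elsewhere.

**Rank.** Apply Lem. 9 with $\epsilon=1/(2b^2)$. The matrix $L_1=(p_{a_j}(\sigma_i))_{ij}$ has rank at most
$$\dim\mathcal S=\exp\big(O(\lambda^{(1+\zeta)/2}\log^2\lambda)\big)\le n_0,$$
because $(1+\zeta)/2<\gamma'$.

Conditionally on the $a_j$, the matrix $E=(\phi(\langle\sigma_i,a_j\rangle))_{ij}-L_1$ meets the hypothesis of Lem. 8. So, with probability at least $1-1/n$, the labels agree on $G$ with a real matrix of rank at most
$$n_0+2^kn_0\lceil3\log_2n\rceil\le4^kn_0=:r.$$

Moreover, since $\zeta>\gamma'/2$,
$$\frac{|G_0|}{rn}\ge\frac b{32^k}=2^{(1-o(1))\lambda^\zeta}.$$
Since $\zeta>\tau\gamma'$, the allowed sample size is $o(|G_0|)$.

**Hardness.** A hybrid argument over the rows shows that circuits of size $\mathrm{poly}(n)$ distinguish $B$ from a uniform matrix with advantage at most $n2^{-\lambda^\gamma}=o(1)$.

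For uniform $B$, we have $|G|\ge|G_0|/3$ with probability $1-o(1)$, and the labels are uniform given $G$. Forming $(G,M)$ from $B$ and applying the test of App. E.3 shows that the expected error is at least $1/2-o(1)$. Conditioning on the rank bound changes this by $o(1)$. ∎

### G.2 Proof of the Binary Bound

Apply Lem. 8 over $\mathbb F_2$ with $k=\lceil\sqrt{\log_2\lambda}\rceil$ and $b=\lfloor\lambda^{\delta/2}/2\rfloor$. Let $G=G_0$ and $M_{ij}=\langle\sigma_i,a_j\rangle+e_{ij}$.

The noise rate $\lambda^{-\delta}$ is at most $1/(2b^2)$. So, with probability at least $1-1/n$, the labels have a completion of rank at most
$$r=\lambda+2^kn_0\lceil3\log_2n\rceil=\lambda^{1+o(1)}.$$

Since $|G|/(rn)\ge\lambda^{\delta/2-o(1)}$, the allowed sample size is $o(|G|)$. The labels are pseudorandom by a hybrid argument over the $n\le\mathrm{poly}(\lambda)$ rows. We finish as in App. G.1. ∎
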